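# LOCAL MINIMAX EFFICIENCY OF RESTRICTED ESTIMATORS OF POISSON AND NORMAL MEANS

Claude

*Autonomous unpublished manuscript*

> A vector of means is known to lie in a polyhedron generated by $N$ points and directions. Let $r(\mu)$ be the risk of the restricted maximum likelihood estimator at $\mu$. It is shown that, on the part of the polyhedron within distance $\rho$ of $\mu$, every estimator has maximum risk at least $c\min\{\rho^2,r(\mu)\}/\gamma$. For normal observations with known covariance and the corresponding quadratic loss, this holds at every $\mu$, with $\gamma$ of order $(\log N)^{1/2}$. For independent Poisson counts and squared Hellinger loss, it holds wherever all expected counts are at least $m\ge1$. Here $\gamma$ is of order $\log N/\log\log N$ for $m=1$ and $(\log N)^{1/2}$ for $m\ge\log N$. In every case the order of $\gamma$ is best possible. The results apply to upper-starshaped means and to any nonnegative means each of which dominates one prescribed weighted average of the means.

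*AMS subject classifications.* Primary 62F30, 62C20; secondary 52B11.

*Key words and phrases.* Starshaped sequences, order restrictions, maximum likelihood estimation, local minimax risk, Poisson and normal means.

## 1. Introduction

Shaked (1979) called a nonnegative vector of means *upper-starshaped* if each coordinate is at least the weighted average of its predecessors. His model was a population that improves on the average. He found the maximum likelihood estimator (m.l.e.) explicitly for Poisson and normal samples, and in a numerical example it had a much smaller loss than the raw data. Dykstra and Robertson (1982) supplied the corresponding tests.

The population model leads just as naturally to

$$\mathcal C_P=\{\mu\ge0:\ \mu\ge P\mu\},\tag{1.1}$$

where $P$ is any nonnegative $n\times n$ matrix with row sums at most one. Each generation now improves on its own average of other generations. We call (1.1) an *averaging restriction*. An explicit m.l.e. can no longer be expected, but the question behind Shaked's example remains. Does the m.l.e. obtain all the accuracy that the restriction makes possible?

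Maximum risk over the whole cone cannot answer this, because on a cone with interior points the raw normal observations are already minimax. We therefore compare the m.l.e. with all other estimators near each parameter point separately. The relevant property of the starshaped cone turns out to be that it has few extreme rays.

Say that $\mathcal C\subset\mathbb R^n$ has $N$ *generators* if, for some vectors $h_1,\dots,h_N$ and a nonempty index set $I_0$,

$$\mathcal C=\Big\{\sum_{j=1}^N\theta_jh_j:\ \theta\ge0,\ \sum_{j\in I_0}\theta_j=1\Big\}.\tag{1.2}$$

Thus $\mathcal C$ is a polytope plus a polyhedral cone. Affine maps preserve this property, and every averaging restriction has $n+1$ generators. Two models are considered.

*Poisson.* The counts $Y_i$ are independent Poisson variables with mean vector $\mu\in\mathcal C\subset[0,\infty)^n$, and $d^2(\eta,\mu)=\sum(\sqrt{\eta_i}-\sqrt{\mu_i})^2$. Sample sizes are absorbed into the means.

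*Normal.* The vector $Y$ is $N(\mu,I)$ with $\mu\in\mathcal C$, and $d(\eta,\mu)=\|\eta-\mu\|$. A linear change of variables reduces any known nonsingular covariance, with its Mahalanobis distance, to this case.

Let $\mu^*$ be a measurable m.l.e. over $\mathcal C$, and put

$$r(\mu)=E_\mu d^2(\mu^*,\mu),\qquad R(\mathcal D)=\inf_\delta\sup_{\eta\in\mathcal D}E_\eta d^2(\delta,\eta),$$

the infimum being over all estimators. Write $B(\mu,\rho)=\{\eta\in\mathcal C:d(\eta,\mu)\le\rho\}$ and $R(\mu,\rho)=R(B(\mu,\rho))$. Define $\gamma_m>0$ by

$$m\,\varphi(\gamma_m/\sqrt m)=\log 2N,\qquad \varphi(u)=(1+u)\log(1+u)-u,\tag{1.3}$$

and let $\gamma_\infty=(2\log 2N)^{1/2}$. Then $\gamma_m\ge\gamma_\infty>1$. The number $\gamma_m$ is, up to a constant, the typical size of the largest of $N$ standardized Poisson variables of mean $m$.

Our main result is

$$R(\mu,\rho)\ \ge\ \frac c\gamma\,\min\{\rho^2,r(\mu)\}\qquad\text{for all }\rho>0.\tag{1.4}$$

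In the normal model it holds for every $\mu\in\mathcal C$, with $\gamma=\gamma_\infty$. In the Poisson model it holds whenever $\min_i\mu_i\ge m\ge1$, with $\gamma=\gamma_m$. The constant $c$ is absolute, and no condition is placed on the lengths of the generators or the angles between them. The term $\rho^2$ is needed because the constant estimator $\mu$ is a competitor.

To interpret (1.4), take $\rho^2=r(\mu)$. A statistician who is told that the truth lies within this distance of $\mu$, and who designs an estimator for that ball alone, cannot guarantee a risk below $c\,r(\mu)/\gamma$. The m.l.e. is told nothing and has no tuning parameter.

The closest earlier work concerns normal means. Chatterjee (2014) characterized $r(\mu)$ for any closed convex set, and proved that no estimator improves on the m.l.e. by a large factor everywhere. Neykov (2022) characterized $R(\mathcal C)$, and Prasadan and Neykov (2024) gave conditions for the m.l.e. to attain it. Shang (2026) studies the evaluation of the error of the m.l.e. at a given point.

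For linear images of an $l_1$ ball, Zhang (2013) constructed a modified least squares estimator whose maximum risk over the whole set is within a factor of order $(\log N)^{1/2}$ of the minimax risk; see also [18]. Our separation of a low-dimensional subspace from a small convex hull follows his idea. His least favorable points may lie anywhere in the set, whereas ours must lie near a prescribed $\mu$, which is the main difficulty here. Kur, Putterman and Rakhlin (2023, Theorem 2) proved local minimaxity on balls of radius of order $r(\mu)^{1/2}$ at those points where the squared bias of the m.l.e. is at most a constant times its variance. Inequality (1.4) requires no assumption on the bias.

Section 2 treats Poisson means and Section 3 normal means. Section 4 shows that $\gamma$ is sharp and examines the hypotheses. Applications are given in Section 5. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

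## 2. The Poisson problem

Both main theorems rest on the following proposition, which is proved in the Appendix. It attaches a single number $k$ to any polytope inside $\mathcal C$. Part (a) limits, in terms of $k$, how much noise the polytope can fit. Part (b) finds an estimation problem of difficulty $k$ next to one of its points.

**PROPOSITION 2.1.** *Let $\mathcal C$ have $N$ generators, let $K\subset\mathcal C$ be a polytope, and let $S(\eta)$ be a positive diagonal matrix depending continuously on $\eta\in K$. There exist $\nu\in K$, a number $k\in[1,N]$, a subspace $V$ with $\dim V\le2k$, and vectors $q_1,\dots,q_N$ of norm at most one with the following properties. Here $S=S(\nu)$, and $\Pi$ is the orthogonal projection onto $V^\perp$.*

(a) $\Pi S^{-1}K\subset 2k\operatorname{conv}\{0,q_1,\dots,q_N\}$.

(b) *If $k$ exceeds an absolute constant, there are at least $e^{ck}$ vectors $z_a$ such that*

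$$\nu+Sz_a\in\mathcal C,\quad\|z_a\|_\infty\le1,\quad\|z_a\|^2\le k,\quad\|z_a-z_b\|^2\ge ck\quad(a\ne b).\tag{2.1}$$

Fix $\mu\in\mathcal C$ with $\min\mu_i\ge m\ge1$. As is customary for convex models (see van de Geer (2000)), we work halfway between the estimate and the truth. The set $\mathcal C'=(\mathcal C+\mu)/2\subset\mathcal C$ has $N$ generators, and its points satisfy $\eta\ge\mu/2$. For $\eta\in\mathcal C'$ define

$$\Delta(\eta)=\sum\frac{(\eta_i-\mu_i)^2}{\eta_i},\qquad f_i(\eta)=1-\frac{\mu_i}{\eta_i}.$$

The function $\Delta$ is convex, and

$$d^2(\eta,\mu)\le\Delta(\eta),\qquad|f_i(\eta)|\le1,\qquad\sum\mu_if_i(\eta)^2\le2\Delta(\eta).\tag{2.2}$$

Put $K_t=\{\eta\in\mathcal C':\Delta(\eta)\le t^2\}$ and

$$Z_t=\sup_{\eta\in K_t}\Big|\sum(Y_i-\mu_i)f_i(\eta)\Big|,\qquad\varepsilon=1/128.$$

**PROPOSITION 2.2.** *There is an absolute constant $C_0\ge1$ such that, if $t\ge1$ and $EZ_t\le\varepsilon t^2$, then $r(\mu)\le C_0t^2$.*

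PROOF. Let $s\ge t$ and $\lambda=t^2/s^2$. By convexity, $\eta\mapsto\eta^\lambda=\mu+\lambda(\eta-\mu)$ maps $K_s$ into $K_t$. As a function of $f_i(\eta^\lambda)$, the quantity $f_i(\eta)$ vanishes at zero and has derivative $(\eta_i^\lambda/\eta_i)^2/\lambda\le4/\lambda$. Inequality A.1 gives

$$EZ_s\le32\lambda^{-1}EZ_t\le s^2/4.$$

Let $\tilde\mu=(\mu^*+\mu)/2$. If $\Delta(\tilde\mu)>s^2$, choose $\eta$ on the segment from $\mu$ to $\tilde\mu$ with $\Delta(\eta)=s^2$. The log likelihood is concave, so it is nondecreasing along the segment from $\mu$ to $\mu^*$. Differentiating at $\eta$,

$$0\le\sum(Y_i/\eta_i-1)(\eta_i-\mu_i)=\sum(Y_i-\mu_i)f_i(\eta)-s^2.$$

Hence $Z_s\ge s^2$. By (2.2) and Inequality A.2, it follows that $\Pr\{\Delta(\tilde\mu)>s^2\}\le e^{-cs^2}$ for all $s\ge t$. Therefore $E\Delta(\tilde\mu)\le t^2+C$. Finally, comparison of coordinates gives $d^2(\mu^*,\mu)\le16d^2(\tilde\mu,\mu)\le16\Delta(\tilde\mu)$. □

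**THEOREM 2.1.** *In the Poisson model, let $\mathcal C\subset[0,\infty)^n$ have $N$ generators. If $\mu\in\mathcal C$ and $\min\mu_i\ge m\ge1$, then for every $\rho>0$,*

$$R(\mu,\rho)\ge c\,\gamma_m^{-1}\min\{\rho^2,r(\mu)\}.$$

PROOF. Write $\gamma=\gamma_m$ and $t^2=\min\{\rho^2,r(\mu)\}/(4C_0)$. Since $\mu^*\in\mathcal C$, some point of $\mathcal C$ is at distance at least $t$ from $\mu$. By convexity there is one at distance exactly $\min(t,1)$. The two-point bound in Inequality A.4 gives $R(\mu,\rho)\ge c\min(t^2,1)$. This proves the theorem unless $t^2\ge C_1\gamma$, where $C_1$ is an absolute constant as large as we please. Assume the latter.

By Proposition 2.2, $EZ_t>\varepsilon t^2$. By monotone convergence this remains true when $K_t$ is replaced by a suitable polytope $K\subset K_t$. Apply Proposition 2.1 to $\mathcal C'$ and $K$, with $S(\eta)=\operatorname{diag}(\sqrt{\eta_i})$. We first prove that

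$$u:=t^2/k\le C\gamma.\tag{2.3}$$

We may suppose that $u\ge1$.

*Removal of large coordinates.* Put $\zeta_i=(Y_i-\mu_i)/\sqrt{\mu_i}$, $L=32/\varepsilon^2$ and $J=\{i:\nu_i>L\mu_i\}$. Each $i\in J$ contributes at least $L/4$ to $\Delta(\nu)$, so $|J|\le4t^2/L$. By (2.2) and the Schwarz inequality, these coordinates contribute at most $(2t^2|J|)^{1/2}\le\varepsilon t^2/2$ to the expected supremum. Thus

$$E\sup_K|F|\ge\varepsilon t^2/2,\qquad F(\eta)=\sum_{i\notin J}\zeta_i\sqrt{\mu_i}f_i(\eta).\tag{2.4}$$

Let $x(\eta)=S^{-1}(\eta-\mu)$. For $i\notin J$, the derivative of $\sqrt{\mu_i}f_i$ with respect to $x_i$ is positive and satisfies

$$\mu_i^{3/2}\nu_i^{1/2}/\eta_i^2\le4\sqrt L.\tag{2.5}$$

*A partition of $K$.* Let $\Delta_i$ be the $i$th term of $\Delta(\eta)$. If $\eta_i\le2\mu_i$ then $x_i^2\le4\Delta_i$. Otherwise $|x_i|\le3\Delta_i$, because $\mu_i\ge1$. So $x(\eta)$ is the sum of a vector of Euclidean norm at most $2t$ and a vector of $l_1$ norm at most $3t^2$.

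Let $\xi$ be standard normal and $\Pi_V=I-\Pi$. The coordinates of $\Pi_V\xi$ have variances at most one, with sum at most $2k\le2N$. Taking moments of order $p=2+\log2N$ gives $E\|\Pi_V\xi\|_\infty\le(2N)^{1/p}\sqrt p\le C\gamma$. Consequently

$$E\sup_{\eta\in K}\langle\xi,\Pi_Vx(\eta)\rangle\le2t\sqrt{2k}+Ct^2\gamma\le Cku\gamma.$$

By Sudakov's inequality (A.5), the set $\Pi_Vx(K)$ is covered by at most $e^k$ balls of radius $Cu\gamma\sqrt k$. By comparison of volumes in $V$, each of these is covered by $(Cu\gamma)^{2k}$ balls of radius $\sqrt k$. Thus $K$ can be partitioned into cells $K^1,\dots,K^M$, on each of which $\Pi_Vx$ has diameter at most $2\sqrt k$, with

$$\log2M\le Ck\log(2u\gamma).\tag{2.6}$$

*The noise in a cell.* Choose $\eta^l\in K^l$, and let $\zeta'$ be $\zeta$ with the coordinates in $J$ set to zero. By (2.2), (2.5) and Inequality A.1,

$$E\sup_{K^l}|F|\le\sqrt2\,t+CE\sup_{\eta\in K^l}|\langle\zeta',x(\eta)-x(\eta^l)\rangle|.$$

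The component in $V$ contributes at most $2\sqrt k\,E\|\Pi_V\zeta'\|\le Ck$ to the last expectation. By Proposition 2.1(a) and Inequality A.3, the component in $V^\perp$ contributes at most $4kE\max_j|\langle\zeta',q_j\rangle|\le4k\gamma$.

Apply Inequality A.2 to each cell, take a union bound, and integrate the tail. With (2.4) this yields

$$t^2\le C\{k\gamma+t(\log2M)^{1/2}+\log2M\}.$$

Hence $t^2\le C(k\gamma+\log2M)$. By (2.6), $u\le C\{\gamma+\log(2u\gamma)\}$, which implies (2.3).

*The lower bound.* Now $k\ge ct^2/\gamma\ge cC_1$, so Proposition 2.1(b) applies. For a small absolute constant $\alpha_0\le1/3$, set

$$\alpha=\alpha_0\min(1,t/\sqrt k),\qquad\eta_a=\nu+\alpha Sz_a.$$

These points belong to $\mathcal C$. Since $\nu_i\ge1/2$ and $\|z_a\|_\infty\le1$, they satisfy $\nu/2\le\eta_a\le3\nu/2$. It follows that

$$d(\eta_a,\mu)\le t+\alpha\sqrt k\le2t\le\rho,\qquad d^2(\eta_a,\eta_b)\ge\alpha^2\|z_a-z_b\|^2/6\ge c\alpha^2k.$$

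The Kullback–Leibler divergence of the law with mean $\eta_a$ from the law with mean $\nu$ is at most $\sum_i(\eta_{ai}-\nu_i)^2/\nu_i\le\alpha_0^2k$. There are at least $e^{ck}$ points. For $\alpha_0$ small and $C_1$ large, Inequality A.4 gives

$$R(\mu,\rho)\ge c\min(k,t^2)\ge ct^2/\gamma.\qquad\square$$

## 3. Least squares estimation (the normal problem)

We prove a little more than (1.4), for use in Section 5.

**PROPOSITION 3.1.** *Let $\mathcal C$ have $N$ generators and let $\mathcal D\subset\mathcal C$ be closed and convex. Let $r_{\mathcal D}(\mu)$ be the risk at $\mu\in\mathcal D$ of the least squares estimator over $\mathcal D$. There is an absolute constant $C_1$ such that, if $C_1\gamma_\infty\le t^2\le r_{\mathcal D}(\mu)/4$, then*

$$R\big(B(\mu,2t)\cap(\mathcal D+[-1,1]^n)\big)\ge ct^2/\gamma_\infty.$$

PROOF. Let $\xi=Y-\mu$, let $\hat\mu$ be the projection of $Y$ on $\mathcal D$, and put

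$$Z=\sup\{\langle\xi,\eta-\mu\rangle:\eta\in\mathcal D,\ \|\eta-\mu\|\le t\}.$$

The projection satisfies $\|\hat\mu-\mu\|^2\le\langle\xi,\hat\mu-\mu\rangle$. By convexity, $\|\hat\mu-\mu\|\le\max(t,Z/t)$. Since $Z$ is a $t$-Lipschitz function of $\xi$, its variance is at most $t^2$. Therefore

$$4t^2\le r_{\mathcal D}(\mu)\le t^2+1+(EZ)^2/t^2,$$

and $EZ>t^2$. The same strict inequality holds for the supremum over some polytope $K\subset\mathcal D\cap B(\mu,t)$.

Apply Proposition 2.1 to $\mathcal C$ and $K$ with $S=I$. Split $\eta-\mu$ into its components in $V$ and $V^\perp$, and note that $E\langle\xi,\Pi\mu\rangle=0$. Part (a) and Inequality A.3 give

$$t^2\le t\sqrt{2k}+2k\gamma_\infty.$$

Thus $k\ge ct^2/\gamma_\infty$, and part (b) applies when $C_1$ is large.

With $\alpha=\alpha_0\min(1,t/\sqrt k)$, the points $\nu+\alpha z_a$ lie in the set in question. Their squared distances are at least $c\alpha^2k$, and their divergences from $N(\nu,I)$ are at most $\alpha_0^2k/2$. Inequality A.4 gives the lower bound $c\min(k,t^2)\ge ct^2/\gamma_\infty$. □

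In the normal model $R$ is translation invariant, and

$$R(\lambda\mathcal D)\ge\lambda^2R(\mathcal D),\qquad0<\lambda\le1.\tag{3.1}$$

Indeed, if $\xi'$ is an independent standard normal vector, then $\lambda Y+(1-\lambda^2)^{1/2}\xi'$ is $N(\lambda\mu,I)$.

**THEOREM 3.1.** *In the normal model, let $\mathcal C$ have $N$ generators. For $\mu\in\mathcal C$ and $\rho>0$, put $\bar r=\sup\{r(\eta):\eta\in B(\mu,\rho)\}$. Then*

$$\frac{c}{(\log2N)^{1/2}}\min(\rho^2,\bar r)\le R(\mu,\rho)\le\min(\rho^2,\bar r).$$

PROOF. The upper bound comes from the estimators $\mu$ and $\mu^*$.

For the lower bound, let $\eta\in B(\mu,\rho)$ and $t^2=\min\{\rho^2,r(\eta)\}/4$. If $t^2\ge C_1\gamma_\infty$, Proposition 3.1 with $\mathcal D=\mathcal C$ gives $R(\eta,\rho)\ge ct^2/\gamma_\infty$. Otherwise the two-point argument used for Theorem 2.1 gives the same bound.

Contraction toward $\mu$ by one half maps $B(\mu,2\rho)$ into $B(\mu,\rho)$. By (3.1),

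$$R(\eta,\rho)\le R(\mu,2\rho)\le4R(\mu,\rho).$$

Now take the supremum over $\eta$. □

Thus on every ball, either the center of the ball or the m.l.e. is minimax to within a factor $C(\log2N)^{1/2}$.

## 4. Discussion

The factor $\gamma$ cannot be reduced, even when the risk is as large as a power of $N$. In particular, allowing an additive error of any fixed power of $\log N$ would not remove it. In the next theorem $m=\infty$ denotes the normal model.

**THEOREM 4.1.** *Let $N$ exceed an absolute constant, let $1\le m\le\infty$, and let $q\le\sqrt N$ be a positive integer. There are a polyhedron with at most $N$ generators and a point $\mu$ in it, with $\min\mu_i\ge m$ in the Poisson case, such that for $\rho^2=q\gamma_m$,*

$$r(\mu)\ge cq\gamma_m,\qquad R(\mu,\rho)\le10q.$$

PROOF. Write $\gamma=\gamma_m$, which we may assume is at least 8. Put $s=\gamma^{-1/2}$ and $M=\lfloor\sqrt N\rfloor-2$. Consider the cone

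$$x_1,\dots,x_M\ge0,\qquad\sum_{i=1}^Mx_i\le sx_0.\tag{4.1}$$

It is generated by the directions $e_0$ and $e_0+se_i$, $1\le i\le M$. In the normal case let the means be $x_0,\dots,x_M$. In the Poisson case let them be

$$\eta_0=\beta+\sqrt\beta\,x_0,\qquad\eta_i=m+\sqrt m\,x_i,$$

where $\beta\ge\max(m,\rho^2)$ is an integer. Take the product of $q$ such blocks and let $\mu$ be its vertex. There are $q(M+1)+1\le N$ generators.

In each block estimate the zeroth mean by $Y_0$, at a risk of at most one. Estimate the other means by their values at the vertex, at a loss of at most $\sum_{i\ge1}x_i^2\le s^2x_0^2$. On $B(\mu,\rho)$ the sum of $x_0^2$ over the blocks is at most $9\rho^2$; in the Poisson case this holds because $x_0\le3(\sqrt{\eta_0}-\sqrt\beta)$ there. Hence $R(\mu,\rho)\le q+9s^2\rho^2=10q$.

Let $\zeta_i$ be the observations in one block, standardized under $\mu$. We claim that

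$$\Pr(\zeta_i\ge\gamma/4)\ge cN^{-1/2},\qquad i\ge1.\tag{4.2}$$

This is clear in the normal case. In the Poisson case, Stirling's formula gives $\Pr(Y_i=j)\ge cj^{-1/2}\exp\{-m\varphi(j/m-1)\}$. Sum this over the integers in $[y,y+\sqrt y]$, where $y=m+\sqrt m\gamma/4$. These integers do not exceed $m+\sqrt m\gamma/2$, so the convexity of $\varphi$ and (1.3) give (4.2).

With probability at least $c$, therefore, $\zeta_0\ge0$ and $\zeta_i\ge\gamma/4$ for some $i\ge1$. On this event let $x^*$ be the m.l.e. If $x_0^*\le1/s$, then $x_i^*\le1$. In either model the derivative of the log likelihood at $x^*$ in the direction $e_0+se_i$ is then at least

$$-x_0^*+s(\gamma/4-1)/2.$$

This derivative cannot be positive. So in all cases $x_0^*\ge\sqrt\gamma/16$ on the event, and each block contributes at least $c\gamma$ to $r(\mu)$. □

After $x_0$ is rescaled, (4.1) says that one mean is at least the average of $M$ nonnegative means. So the normal bound is attained by an averaging restriction with unequal weights.

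The number of generators cannot be replaced by the number of defining inequalities. Replace the average in (4.1) by a maximum, and consider normal means with

$$0\le x_i\le sx_0,\quad1\le i\le M,\qquad s=M^{-3/4}.$$

This is a weighted tree order. The vector $v$ with $v_0=1$ and $v_i=s\,1\{Y_i>0\}$ lies in the cone, and $\|v\|^2\le2$. Thus $\|\mu^*\|\ge\langle Y,v\rangle/\sqrt2$, and taking expectations gives $r(0)\ge\sqrt M/(4\pi)$. For $\rho^2=\sqrt M$, the estimator $(Y_0,0,\dots,0)$ shows that $R(0,\rho)\le1+Ms^2\rho^2=2$. The m.l.e. loses a factor of order at least $\sqrt M$, as the $2^M$ extreme rays permit.

The condition on the expected counts cannot be dropped either. Let $m\le1/4$, and use one block (4.1) with $s=\rho=m^{-1/2}$ and $M=\lceil4/m^2\rceil$. Keep $\eta_0$ as before and put $\eta_i=m(1+x_i)$. The estimator used in Theorem 4.1 has risk at most $1+m\sum_{i\ge1}x_i\le4$ on $B(\mu,\rho)$.

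By Chebyshev's inequality, with probability at least $1/4$ we have $Y_0\ge\beta$ and at least $1/m$ of the other counts are positive. If also $x_0^*\le s$, one of these has $x_i^*\le1$, and the derivative along $e_0+se_i$ is at least $-x_0^*+s(1/2-m)$. Hence $x_0^*\ge s/4$ on this event, and $r(\mu)\ge c/m$. The m.l.e. then loses a factor of order at least $\sqrt N$.

We have not treated the geometric and gamma problems raised by Shaked. Their log likelihoods need not be concave in the means, and concavity was used in Proposition 2.2.

## 5. Applications

We return to averaging restrictions.

**PROPOSITION 5.1.** *The cone $\mathcal C_P$ has $n+1$ generators. If $\mu\in\mathcal C_P$ and $b\ge0$, then the vector with coordinates $\min(\mu_i,b)$ belongs to $\mathcal C_P$.*

PROOF. Regard $P$ as the transition matrix of a Markov chain with killing. For $\mu\in\mathcal C_P$ the vectors $P^l\mu$ decrease, which gives the classical Riesz decomposition

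$$\mu=\sum_{l\ge0}P^l(\mu-P\mu)+\lim_lP^l\mu.$$

Since the series converges, $\mu-P\mu$ vanishes at recurrent states. The first term is therefore a nonnegative combination of the columns of $\sum P^l$ indexed by transient states. The second term is nonnegative and fixed by $P$, so it is a nonnegative combination of the vectors of absorption probabilities of the recurrent classes. All these vectors lie in $\mathcal C_P$, and there are at most $n$ of them. Together with the origin they generate $\mathcal C_P$.

The last assertion follows from $P\min(\mu,b)\le\min(P\mu,b)$. □

Theorems 2.1 and 3.1 thus apply with $N=n+1$ for every $P$ and all sample sizes. Examples include upper-starshaped sequences, nonnegative increasing sequences, nonnegative concave sequences, and nonnegative superharmonic functions on any finite graph.

There is also a global consequence. Let $\mathcal D_b=\{\mu\in\mathcal C_P:\max\mu_i\le b\}$. This polytope can have exponentially many vertices, as it does for starshaped means. The estimator in the next theorem does not use $b$.

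**THEOREM 5.1.** *Let $n\ge2$, and let $g_i$ be independent $N(\mu_i,1/w_i)$ variables with $w_i\ge1$. Use the loss $\sum w_i(\delta_i-\mu_i)^2$. For every averaging restriction and every $b>0$, the m.l.e. over $\mathcal C_P$ satisfies*

$$\sup_{\mu\in\mathcal D_b}r(\mu)\le C(\log n)^{1/2}\,(1+b^{-2}\log n)\,R(\mathcal D_b).$$

PROOF. Let $\mu\in\mathcal D_b$ and $b'=b+4\sqrt{\log n}$. Except on an event of probability at most $n^{-7}$, all $g_i\le b'$. When this holds, truncation at $b'$ cannot increase the sum of squares. By Proposition 5.1, $\mu^*$ is then the least squares estimator over $\mathcal D_{b'}$.

The loss of $\mu^*$ never exceeds that of $g$, which is a $\chi^2_n$ variable. By the Schwarz inequality, the exceptional event contributes at most one to the risk. So $r(\mu)\le r_{\mathcal D_{b'}}(\mu)+1$.

Apply Proposition 3.1 in the coordinates $\sqrt{w_i}\mu_i$, with $t^2=r_{\mathcal D_{b'}}(\mu)/4$ if this is at least $C_1\gamma_\infty$. Since $w_i\ge1$, the set appearing there is contained in $\mathcal D_{b'+1}$. Also $R(\mathcal D_{b'+1})\ge c$ by the two-point bound, which covers smaller $t$. Hence

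$$r(\mu)\le C(\log n)^{1/2}R(\mathcal D_{b'+1}).$$

By (3.1), $R(\mathcal D_{b'+1})\le\{(b'+1)/b\}^2R(\mathcal D_b)$. □

Theorems 2.1 and 3.1 are not confined to averaging restrictions. Any system of linearly independent inequalities has at most $2n+1$ generators, which covers normal means whose differences of a given order are nonnegative. For an arbitrary design matrix with $p$ columns, nonnegative least squares has $N=p+1$ and $l_1$-constrained least squares has $N=2p$. The Poisson model $\mu=H\theta$, where $H\ge0$ is known and $\theta\in[0,\infty)^p$, as in emission tomography, has $N=p+1$; here Theorem 2.1 applies wherever all expected counts are at least one. In each case the loss concerns the fitted means.

## APPENDIX

We first record five known inequalities and then prove Proposition 2.1.

**Inequality A.1.** Let $X_i$ be independent with mean zero, and let $\phi_i$ be $L$-Lipschitz with $\phi_i(0)=0$. For bounded $D\subset\mathbb R^n$,

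$$E\sup_{x\in D}\Big|\sum X_i\phi_i(x_i)\Big|\le8L\,E\sup_{x\in D}\Big|\sum X_ix_i\Big|.$$

This follows by symmetrizing, applying the contraction theorem conditionally, and removing the random signs (Ledoux and Talagrand (1991), Theorem 4.12 and Lemma 6.3).

**Inequality A.2** (Reynaud-Bouret (2003)). Let $Y_i$ be independent Poisson variables with means $\mu_i$. Let $Z$ be the supremum of $|\sum(Y_i-\mu_i)f_i|$ over a set of vectors $f\in[-1,1]^n$ with $\sum\mu_if_i^2\le v$. Then

$$\Pr\{Z\ge2EZ+C(\sqrt{vx}+x)\}\le e^{-x},\qquad x>0.$$

**Inequality A.3.** Let $\zeta_i$ be independent standardized Poisson variables whose original means are at least $m$, or standard normal variables if $m=\infty$. If $\|q_j\|\le1$ for $1\le j\le N$, then $E\max_j|\langle\zeta,q_j\rangle|\le\gamma_m$.

PROOF. For $\lambda>0$, comparison of power series gives

$$\log Ee^{\pm\lambda\langle\zeta,q_j\rangle}\le\psi(\lambda):=m(e^{\lambda/\sqrt m}-1-\lambda/\sqrt m).$$

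By Jensen's inequality the expected maximum is at most $\{\log2N+\psi(\lambda)\}/\lambda$. Take $\lambda=\sqrt m\log(1+\gamma_m/\sqrt m)$. In the normal case use $\psi(\lambda)=\lambda^2/2$ and $\lambda=\gamma_\infty$. □

**Inequality A.4** (Fano and Le Cam; see Tsybakov (2009), Chapter 2). Suppose that $M\ge16$ parameter points are at mutual distances at least $\delta$, and that their laws have Kullback–Leibler divergence at most $\frac14\log M$ from one fixed law. Then the minimax risk over these points is at least $\delta^2/8$. In either of our models, the minimax risk over two points at distance $\delta\le1$ is at least $c\delta^2$.

**Inequality A.5** (Sudakov; Šidák). If $\xi$ is standard normal and $w=E\sup_{x\in D}\langle\xi,x\rangle$, then $D$ can be covered by at most $\exp(Cw^2/\delta^2)$ balls of radius $\delta$ (Ledoux and Talagrand (1991), Theorem 3.18). For any centered normal vector $X$, $\Pr(\|X\|_\infty\le\beta)\ge\prod\Pr(|X_i|\le\beta)$ (Šidák (1967)).

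PROOF OF PROPOSITION 2.1. The first step is a regularized form of the change of density of Lewis (1978). The second is a rounding argument in the spirit of Beck and Fiala (1981) and Bansal (2019).

*Step 1. Choice of $\nu$, $k$ and $V$.* Choose a coefficient vector in (1.2) for each vertex of $K$, and let $\Theta$ be the convex hull of these vectors. For $\theta\in\Theta$ write $S_\theta=S(\sum\theta_jh_j)$. Let $T_\theta$ minimize

$$\sum_j\theta_j\|TS_\theta^{-1}h_j\|+\tfrac12\operatorname{tr}T^2-\log\det T\tag{A.6}$$

over symmetric positive definite matrices $T$. The function is strictly convex, and its minimizers lie in a fixed compact set of such matrices. Thus $T_\theta$ is unique and continuous in $\theta$.

Assign to $\theta$ the set of $\theta'\in\Theta$ that maximize $\sum\theta_j'\|T_\theta S_\theta^{-1}h_j\|$. This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $\theta$. Put $\nu=\sum\theta_jh_j$ and $T=T_\theta$. Changing coordinates by $S_\theta^{-1}$, we may suppose from now on that $S=I$.

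Let $I_1=\{j:\theta_j>0,\ h_j\ne0\}$. For $j\in I_1$ define

$$u_j=h_j/\|Th_j\|,\qquad v_j=Tu_j,\qquad\tau_j=\theta_j\|Th_j\|.$$

Put $k=\sum\tau_j$ and $\Lambda=\sum\tau_ju_ju_j^{\mathsf T}$. The stationarity condition for (A.6) is $T\Lambda+\Lambda T+2T-2T^{-1}=0$. Equivalently, $D=\Lambda+I-T^{-2}$ satisfies $TD+DT=0$. Since $T$ is positive definite, $D=0$. Hence

$$A:=\sum\tau_jv_jv_j^{\mathsf T}=I-T^2,\qquad0\preceq A\preceq I,\qquad\operatorname{tr}A=k.\tag{A.7}$$

The $v_j$ are unit vectors, so $\tau_j\le v_j^{\mathsf T}Av_j\le1$ and $k\le N$.

Let $V$ be spanned by the eigenvectors of $A$ with eigenvalue at least $1/2$. Then $\dim V\le2k$, and $\|\Pi y\|^2\le2\|Ty\|^2$ for all $y$. The fixed point property says that $\sum\theta_j'\|Th_j\|\le k$ for every $\theta'\in\Theta$. This gives (a), with $q_j=\Pi h_j/(2\|Th_j\|)$, and $q_j=0$ if $h_j=0$.

If $k<1$, replace it by 1, which preserves (a). It remains to prove (b) for large $k$.

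*Step 2. Concentrating the coefficients.* For $x\in\mathbb R^{I_1}$ put

$$Ux=\sum x_ju_j,\qquad e(x)=\sum_{j\in I_0\cap I_1}x_j/\|Th_j\|.$$

Replacing $\theta_j$ by $x_j/\|Th_j\|$ for $j\in I_1$ shows that

$$\nu+U(x-\tau)\in\mathcal C\quad\text{whenever }x\ge0\text{ and }e(x)=e(\tau).\tag{A.8}$$

Let $\mathcal X$ be the polytope of all $x\in[0,1]^{I_1}$ satisfying

$$\sum x_j=k,\qquad e(x)=e(\tau),\qquad U(x-\tau)\in V^\perp,\qquad\|U(x-\tau)\|_\infty\le1.$$

It contains $\tau$. Define the linear map $Wx=(\Pi Ux,\ \sum x_jv_jv_j^{\mathsf T})$, using the Frobenius norm $\|\cdot\|_F$ on the second component. Each column of $W$ has squared norm at most 3.

Choose $x$ to minimize

$$Q(x)=\|W(x-\tau)\|^2-6\|x\|^2$$

over $\mathcal X$. Since $Q(x)\le Q(\tau)\le0$ and $\|x\|^2\le k$,

$$\|U(x-\tau)\|^2+\Big\|\sum x_jv_jv_j^{\mathsf T}-A\Big\|_F^2\le6k.\tag{A.9}$$

In particular, at most $6k$ coordinates of $U(x-\tau)$ equal $\pm1$.

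Let $f$ be the number of indices with $0<x_j<1$. Let $\mathcal E$ be the space of perturbations $y$, supported on these indices, that preserve the equalities defining $\mathcal X$ and the coordinates of $U(x-\tau)$ equal to $\pm1$. Then $\dim\mathcal E\ge f-8k-2$.

For $y\in\mathcal E$, small moves from $x$ in both directions $\pm y$ stay in $\mathcal X$. Minimality therefore forces $\|Wy\|^2\ge6\|y\|^2$. Summing over an orthonormal basis of $\mathcal E$ gives $6\dim\mathcal E\le3f$. Consequently $f\le16k+4\le20k$.

Let $G=\{j:x_j\ge1/40\}$ and $g=|G|$. The coordinates of $x$ outside $G$ sum to at most $f/40\le k/2$, so

$$k/2\le g\le40k.$$

By (A.7), $\|A\|_F\le\sqrt k$. With (A.9) this gives

$$\sum_{j,l\in G}\langle v_j,v_l\rangle^2\le1600\Big\|\sum x_jv_jv_j^{\mathsf T}\Big\|_F^2\le Ck.$$

The Gram matrix of $\{v_j:j\in G\}$ has trace $g$, so its eigenvalues that are at least $1/2$ sum to at least $g/2\ge k/4$. By the last display and the Schwarz inequality, there are at least $ck$ of them.

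Also $\|Ub\|\ge\|TUb\|$, since $T\preceq I$. It follows that, for large $k$, the space $\mathcal L=\{b\in\mathbb R^G:e(b)=0\}$ contains a subspace of dimension $p\ge ck$ on which

$$\|Ub\|^2\ge\tfrac12\|b\|^2.\tag{A.10}$$

*Step 3. Construction of the points.* Let $(b,Ub)$ be a standard normal vector in the Euclidean subspace $\{(b,Ub):b\in\mathcal L\}$ of $\mathbb R^G\times\mathbb R^n$. Its coordinates have variances $\sigma_i^2\le1$, with sum at most $g$. For $\beta\ge2$, the inequalities of Šidák and Chebyshev give

$$\Pr\{\|(b,Ub)\|_\infty\le\beta\}\ge\prod(1-\sigma_i^2/\beta^2)\ge e^{-2g/\beta^2}.$$

Since $g\le Cp$, an absolute constant $\beta$ makes this at least $e^{-p/32}$. The chi-square tail bound gives $\Pr(\|Ub\|^2>4g)\le e^{-g/2}\le e^{-p/2}$. For large $k$, therefore, the event

$$\Omega=\{\|(b,Ub)\|_\infty\le\beta,\ \|Ub\|^2\le4g\}$$

has probability at least $\frac12e^{-p/32}$.

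By (A.10), the covariance matrix of $Ub$ has $p$ eigenvalues that are at least $1/3$. For every $y\in\mathbb R^n$,

$$\Pr(\|Ub-y\|^2\le p/8)\le e^{p/16}Ee^{-\|Ub-y\|^2/2}\le e^{p/16}(4/3)^{-p/2}\le e^{-p/16}.$$

Choose a maximal family $\{b_a\}$ of outcomes in $\Omega$ for which the points $Ub_a$ have mutual squared distances greater than $p/8$. The balls of squared radius $p/8$ about these points cover all values of $Ub$ on $\Omega$. So the family has at least $\frac12e^{p/32}\ge e^{ck}$ members.

Finally, set

$$z_a=\tfrac13\,U\Big(x+\frac{b_a}{40\beta}-\tau\Big).$$

The vector $x+b_a/(40\beta)$ is nonnegative, because $b_a$ is supported on $G$ and $\|b_a\|_\infty\le\beta$. Also $e(b_a)=0$. By (A.8) and convexity, $\nu+z_a\in\mathcal C$.

The definitions of $\mathcal X$ and $\Omega$, together with (A.9), give $\|z_a\|_\infty\le1$ and

$$\|z_a\|\le\tfrac13\big(\sqrt{6k}+2\sqrt{40k}/80\big)\le\sqrt k.$$

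For $a\ne a'$ we have $\|z_a-z_{a'}\|^2\ge p/\{8(120\beta)^2\}\ge ck$. This proves (2.1). □

## REFERENCES

[1] BANSAL, N. (2019). On a generalization of iterated and randomized rounding. *Proc. 51st ACM Symp. Theory of Computing.*

[2] BECK, J. and FIALA, T. (1981). "Integer-making" theorems. *Discrete Appl. Math.* **3** 1–8.

[3] CHATTERJEE, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* **42** 2340–2381.

[4] DYKSTRA, R. L. and ROBERTSON, T. (1982). Order restricted statistical tests on multinomial and Poisson parameters: the starshaped restriction. *Ann. Statist.* **10** 1246–1252.

[5] KAKUTANI, S. (1941). A generalization of Brouwer's fixed point theorem. *Duke Math. J.* **8** 457–459.

[6] KUR, G., PUTTERMAN, E. and RAKHLIN, A. (2023). On the variance, admissibility, and stability of empirical risk minimization. arXiv:2305.18508, version of May 2023.

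[7] LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

[8] LEWIS, D. R. (1978). Finite dimensional subspaces of $L_p$. *Studia Math.* **63** 207–212.

[9] NEYKOV, M. (2022). On the minimax rate of the Gaussian sequence model under bounded convex constraints. arXiv:2201.07329.

[10] PRASADAN, A. and NEYKOV, M. (2024). Some facts about the optimality of the LSE in the Gaussian sequence model with convex constraint. arXiv:2406.05911.

[11] REYNAUD-BOURET, P. (2003). Adaptive estimation of the intensity of inhomogeneous Poisson processes via concentration inequalities. *Probab. Theory Related Fields* **126** 103–153.

[12] SHAKED, M. (1979). Estimation of starshaped sequences of Poisson and normal means. *Ann. Statist.* **7** 729–741.

[13] SHANG, Z. (2026). On the instance-specific sharp rates for constrained least squares estimators in the sequence model. arXiv:2611.11959.

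[14] ŠIDÁK, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* **62** 626–633.

[15] TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

[16] VAN DE GEER, S. (2000). *Empirical Processes in M-Estimation.* Cambridge Univ. Press.

[17] ZHANG, L. (2013). Nearly optimal minimax estimator for high-dimensional sparse linear regression. *Ann. Statist.* **41** 2149–2175.

[18] *Sharp worst-case minimax risk bounds for projected nearest neighbor estimator.* Preprint, arXiv:2612.45530.
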